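\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\will}{\mathrm{will}}
\newcommand{\port}{\mathrm{port}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cmax}{c_{\max}}

\title{Bidding to Cover Locally: A Short Proof that\\
Graph Neural Networks Reproduce the Covering Greedy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{loevenich2026} proved that a graph neural network (GNN) of depth
$O(\Delta)$, confined to a two-hop ball, reproduces greedy multipoint relay
selection and so attains a $(1+\ln\Delta_2)$-approximation. Their network has
constant width for unit costs. For costs in $\{1,\dots,\cmax\}$ it has width
$O(\cmax\Delta)$, because every round looks up the rank of a cost-to-gain
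ratio. We prove both results with one four-line recurrence. Each candidate
receives a fixed integer rate and bids that rate once for each uncovered
terminal it reaches. One inequality shows that the highest bid is the greedy
choice, with all tie-breaks respected. No ratio is ranked and no gain is tested
for positivity. The network has width $O(\cmax)$, and computing the rates by
long division lowers this to $O(1)$.
\end{abstract}

\section{Introduction}
A router running the protocol OLSRv2 must choose a set of neighbors, its
multipoint relays (MPRs), that together reach all nodes at distance two
\citep{clausen2014}. This is a set cover problem, and the router has to solve it
from its two-hop ball alone. \citet{loevenich2026} call this restriction a hard
information horizon and ask what a GNN can achieve under it.

Their main result, the \emph{constructive guarantee}, says that on graphs of
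degree at most $\Delta$ a GNN of depth $O(\Delta)$ and $O(\log\Delta)$-bit
precision makes exactly the choices of the greedy algorithm. Their Theorem~1
treats unit costs at width $O(1)$. Their Theorem~2 treats integer costs up to
$\cmax=\Delta^{O(1)}$ at width $O(\cmax\Delta)$. The proof uses four lemmas and
an induction for each objective. In each weighted round the network counts
gains, looks up the rank of every cost-to-gain ratio, packs four fields into a
key, finds the largest key, and checks that its owner has positive gain.

Most of this work disappears if the key is a \emph{product}: the current gain
times a number that never changes. Sum aggregation computes such a product
directly, and the product vanishes when the gain does. What needs proof is that
one fixed number per candidate can encode the whole greedy order.

We make two contributions. First, we exhibit that number and obtain both
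theorems from one short argument, in the same model and with the same tie-breaks
(Theorem~\ref{thm:main}). Second, as a by-product, we remove the dependence of
the width on the costs (Theorem~\ref{thm:const}). The one-hop lower bound and
the experiments of \citet{loevenich2026} are independent of the constructive
guarantee, and we do not revisit them.

\section{Greedy Relay Selection on a Two-Hop Ball}
We use the setting of \citet{loevenich2026}. Let $v$, the \emph{center}, be a
vertex of a graph whose degrees are bounded by $\Delta\ge2$. The vertices at
distance one from $v$ are the \emph{candidates} $N_1$, and those at distance two
are the \emph{terminals} $N_2$. A candidate $x$ covers the set $\cov(x)$ of
terminals adjacent to it, and $\Delta_2=\max_x|\cov(x)|\le\Delta$. It has a cost
$c(x)\in\{1,\dots,\cmax\}$ and a willingness $\will(x)\in\{0,\dots,W\}$, where
$W$ is a constant. Every vertex numbers its edges with distinct \emph{ports}
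from $\{1,\dots,\Delta\}$, and $\port(x)$ is the number that $v$ gives to
$\{v,x\}$. We write $\opt$ for the least total cost of a set of candidates
covering $N_2$.

\paragraph{The greedy.} Given a set $S$ of chosen candidates, the \emph{gain}
$g(x)$ is the number of terminals in $\cov(x)$ that $S$ leaves uncovered. The
greedy starts from $S=\emptyset$. While some gain is positive, it adds the
candidate of positive gain with the lexicographically largest key
\begin{equation}\label{eq:key}
  \big(\,g(x)/c(x),\ g(x),\ \will(x),\ \port(x)\,\big).
\end{equation}
For unit costs this is the cardinality greedy, with key $(g,\will,\port)$. A
chosen candidate has gain zero from then on, so the greedy stops with a cover
after $k^\ast\le|N_1|\le\Delta$ steps. If $N_2\ne\emptyset$, this cover
satisfies the classical bound of \citet{chvatal1979},
\begin{equation}\label{eq:chvatal}
  \sum_{x\in S}c(x)\le(1+\ln\Delta_2)\,\opt .
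\end{equation}
The original proof cites this bound too, and Appendix~\ref{app:chvatal} recalls
its proof.

\paragraph{The network model.} The input is the subgraph induced on
$\{v\}\cup N_1\cup N_2$. Each vertex $u$ holds a vector $h_u$ of integer
channels. These contain its type $\tau(u)\in\{0,1,2\}$ (center, candidate or
terminal), its cost and its willingness, with dummy values $c=1$ and $\will=0$
outside $N_1$. All other channels start at zero. A layer performs
\[
  h_u\leftarrow \mathrm{UPD}\Big(h_u,\
     \bigoplus_{w\in N(u)}\mathrm{MSG}(h_u,h_w,p_{uw})\Big)
\]
at all vertices at once. Here $\bigoplus$ is a sum or a maximum, $p_{uw}$ is the
port of the sender $w$ on the edge $\{u,w\}$, and $\mathrm{MSG}$ and
$\mathrm{UPD}$ are ReLU networks. We write $[y]_+=\max(y,0)$. \emph{Width}
counts both the channels and the hidden units of a layer.

\section{What Four Layers Can Decide about a Greedy Step}

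\begin{theorem}[Constructive guarantee for both objectives]\label{thm:main}
For every $\Delta$ and $\cmax$ there is a message-passing GNN with port
numbering, width $O(\cmax)$ and $O(\log(\cmax\Delta))$-bit precision, made of
one setup layer and $\Delta$ identical rounds of four layers, with the following
property. At every center, round $i$ selects the $i$-th choice of the greedy for
$i\le k^\ast$, and later rounds select nothing. The network therefore outputs
the greedy cover, a $(1+\ln\Delta_2)$-approximation to the minimum-weight MPR
set, and no message leaves the two-hop ball.
\end{theorem}

The case $\cmax=1$ is Theorem~1 of \citet{loevenich2026}. The case
$\cmax=\Delta^{O(1)}$ is their Theorem~2, with the width reduced by a factor
$\Delta$.

\begin{proof}
Put $Q=(W+1)\Delta^2$ and $K=\cmax^2\Delta Q$. The integer
$\pi(x)=\Delta\,\will(x)+\port(x)$ lies in $[1,Q/\Delta]$ and orders the
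candidates by $(\will,\port)$. The setup layer gives each candidate its
\emph{rate}
\begin{equation}\label{eq:rate}
  a(x)=\big\lfloor K/c(x)\big\rfloor+Q+\pi(x),
\end{equation}
an integer between $1$ and $3K$. Each round then runs the four layers
\begin{align}
  z(t)&\leftarrow \max_{x:\,t\in\cov(x)} s(x)
      &&\text{at each terminal,}\label{eq:z}\\
  b(x)&\leftarrow \sum_{t\in\cov(x)}\big[a(x)-3K\,z(t)\big]_+
      &&\text{at each candidate,}\label{eq:b}\\
  m(v)&\leftarrow \max_{x\in N_1}\,\big[b(x)-1\big]_+
      &&\text{at the center,}\label{eq:m}\\
  s(x)&\leftarrow s(x)+\big[b(x)-m(v)\big]_+
      &&\text{at each candidate.}\label{eq:s}
\end{align}
The output is $\{x:s(x)=1\}$. We call $g(x)a(x)$ the \emph{bid} of $x$.

\medskip\noindent
\emph{(i)~Ordering.} We claim that among candidates of positive gain, a larger
key \eqref{eq:key} means a strictly larger bid. Rounding down loses less than
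$1$ and $1\le\pi(x)\le Q/\Delta$, so $0<a(x)-K/c(x)-Q\le Q/\Delta$. Multiplying
by $g(x)\in[1,\Delta]$ gives
\begin{equation}\label{eq:window}
  \lambda(x)<g(x)a(x)\le\lambda(x)+Q,
  \qquad\text{where }\ \lambda(x)=K\,\frac{g(x)}{c(x)}+Q\,g(x).
\end{equation}
Let $x$ have a larger key than $y$. If $x$ has the larger ratio $g/c$, the
ratios differ by at least $1/\cmax^2$, so
$\lambda(x)-\lambda(y)\ge K/\cmax^2-(\Delta-1)Q=Q$. If the ratios agree and $x$
has the larger gain, then again $\lambda(x)-\lambda(y)\ge Q$. In both cases $x$
outbids $y$ by \eqref{eq:window}. Otherwise ratios and gains agree, hence so do
costs, and $x$ outbids $y$ by $g(x)(\pi(x)-\pi(y))>0$.

\medskip\noindent
\emph{(ii)~Simulation.} Suppose that a round starts with $s$ equal to the
indicator of the greedy's current set $S$, as the first round does. Then $z(t)$
is $1$ on covered terminals and $0$ on the others. Since $a(x)\le3K$, layer
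\eqref{eq:b} computes $b(x)=g(x)a(x)$. If all gains are zero, the greedy has
stopped, all bids are zero, and $s$ does not change. Otherwise let $x^\ast$ be
the greedy's next choice. Its bid is a positive integer and exceeds every other
bid, by (i) and because candidates of gain zero bid zero. So
$m(v)=b(x^\ast)-1$, and \eqref{eq:s} adds $1$ at $x^\ast$ and $0$ elsewhere. By
induction the rounds follow the greedy, which finishes within $\Delta$ steps.
The approximation ratio is then \eqref{eq:chvatal}.

\medskip\noindent
\emph{(iii)~Size.} The function $f(c)=\lfloor K/c\rfloor$ is needed only at
$c=1,\dots,\cmax$, where it equals
\[
  f(1)+\sum_{j=1}^{\cmax-1}\big(f(j+1)-f(j)\big)\big([c-j]_+-[c-j-1]_+\big).
\]
Thus \eqref{eq:rate} is one message from $v$ to $x$, computed from $h_x$ and
$p_{xv}=\port(x)$ with $O(\cmax)$ units. Each of
\eqref{eq:z}--\eqref{eq:s} aggregates a message with at most one ReLU unit; in
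\eqref{eq:s} the sender is $v$. All these messages lie in $[0,M]$, where
$M=3K\Delta$. To restrict a message $\mu$ to receivers $u$ of type $i$ and
senders $w$ of type $j$, replace it by
\[
  \big[\mu-M\,|\tau(u)-i|-M\,|\tau(w)-j|\big]_+,
  \qquad\text{where }\ |y|=[y]_++[-y]_+ .
\]
All other edges then carry $0$, which affects neither a sum nor a maximum of
nonnegative numbers and keeps unused channels at $0$. Every weight and every
intermediate value is an integer of magnitude $(\cmax\Delta)^{O(1)}$, and the
weights depend only on $\Delta$, $\cmax$ and $W$. Only the vertices of
$\{v\}\cup N_1\cup N_2$ take part.
\end{proof}

\begin{remark}
The term $Q$ in \eqref{eq:rate} is what makes the rounding harmless. The pairs
$(g,c)=(3,3)$ and $(1,1)$ have the same ratio and the greedy prefers the first,
yet $3\lfloor K/3\rfloor\le K$. Adding $Q$ to every rate adds $Qg$ to every bid,
and this outweighs both the rounding error and the contribution of $\pi$.
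\end{remark}

\section{A Constant-Width Selector}
The proof of the constructive guarantee is now complete. Since the costs are
read only once, before the first round, we can also afford to replace the table
for $f$ by a few narrow layers.

\begin{theorem}[Constant width]\label{thm:const}
Theorem~\ref{thm:main} holds with width $O(1)$, independent of $\Delta$ and
$\cmax$, if the setup is allowed $O(\log(\cmax\Delta))$ layers. For
$\cmax=\Delta^{O(1)}$ the total depth is $4\Delta+O(\log\Delta)$.
\end{theorem}

\begin{proof}
The ordering argument needs only $K\ge\cmax^2\Delta Q$, so round $K$ up to a
power of two, $K=2^\ell$. Each vertex sets $(q,r)=(0,1)$ and repeats $\ell+1$
times the long-division step
\[
  d=[r-c+1]_+-[r-c]_+,\qquad q\leftarrow 2q+d,\qquad r\leftarrow 2(r-dc).
\]
Here $d$ is the indicator of $r\ge c$ and $dc=[c-\cmax(1-d)]_+$, so a step is
one layer of constant width. By induction, after $i$ steps we have $2qc+r=2^i$
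and $0\le r<2c$. At the end $q=\lfloor K/c\rfloor$, and one more layer of
constant width forms \eqref{eq:rate}. The rounds already have constant width.
\end{proof}

\section{Related Work}
The closest work is that of \citet{loevenich2026}, whose proof is the only
earlier one we know. The statement and the model are theirs. So is the plan of
spending one round on each greedy step, with an integer key maximized at the
center and compared at the candidates; they credit this use of ports to
\citet{sato2019}. What we add is the product key \eqref{eq:rate} and its
analysis \eqref{eq:window}. Table~\ref{tab:compare} lists what it replaces. Our
keys are larger, of magnitude $O(\cmax^2\Delta^4)$ against their
$O(\cmax\Delta^3)$, which changes the number of bits by a constant factor.

\begin{table}[ht]
\centering
\small
\begin{tabular}{lll}
\toprule
 & \citet{loevenich2026} & This paper\\
\midrule
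Cost-to-gain ratio & ranked in a $(c,g)$ table every round & never computed\\
Tie-breaks & packed into a new key every round & part of the fixed rate\\
Zero gains & positivity gate and domination argument & the bid is zero\\
The two objectives & separate keys and selection lemmas & one construction\\
Weighted width & $O(\cmax\Delta)$ & $O(\cmax)$, or $O(1)$ by Theorem~\ref{thm:const}\\
\bottomrule
\end{tabular}
\caption{The two proofs of the constructive guarantee.}
\label{tab:compare}
\end{table}

The tools are classical. Up to scaling, the rate is a small perturbation of
$1/c(x)$, and trading a lexicographic rule for a perturbation goes back to the
treatment of degeneracy in linear programming \citep{charnes1952,dantzig1955}.
Piecewise-linear interpolation by ReLU units, gating with a large constant and
long division are folklore. \citet{qayyum2002} analyze a greedy heuristic for
MPR selection and prove the problem NP-complete.

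General correspondences between GNNs and distributed algorithms
\citep{sato2019,loukas2020} show that local algorithms can be simulated, but
they leave the size of the node computations unrestricted and so do not give the
bounds above. Explicit constructions are known for other algorithms.
\citet{he2025} reproduce a primal-dual hitting set algorithm with a GNN,
\citet{qian2026} recover an approximation guarantee for uniform facility
location, and \citet{hertrich2020} implement the knapsack dynamic program with
ReLU networks. Our proofs use none of these results.

\section{Conclusion}
With bounded integer costs, the covering greedy and all its tie-breaks amount to
maximizing the gain times a fixed integer rate. Four constant-width layers carry
out one such step. This proves the constructive guarantee for the cardinality
and the weighted objective together (Theorem~\ref{thm:main}), and shows that
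constant width suffices for both (Theorem~\ref{thm:const}).

\appendix
\section{Proof of the greedy bound}\label{app:chvatal}
For completeness we give the charging argument of \citet{chvatal1979} for
\eqref{eq:chvatal}. When the greedy chooses $x^\ast$, charge
$c(x^\ast)/g(x^\ast)$ to each newly covered terminal. The charges add up to the
cost of the greedy cover. Fix any candidate $x$ and list $\cov(x)$ as
$t_1,t_2,\dots$, starting from the terminal covered last. Just before $t_j$ is
covered, all of $t_1,\dots,t_j$ are uncovered, so $g(x)\ge j$. The greedy
minimizes $c/g$, so $t_j$ is charged at most $c(x)/j$. Hence the terminals of
$\cov(x)$ are charged at most
$c(x)\sum_{j\le\Delta_2}1/j\le(1+\ln\Delta_2)\,c(x)$ in total. Summing over the
candidates of an optimal cover counts every terminal at least once and gives
\eqref{eq:chvatal}.\hfill$\square$

\end{document}
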